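# Differentially Private Mechanisms for Linear Queries on Finite Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] proved that on unbounded databases, *oblivious* noise (noise independent of the data) is optimal up to a constant for answering $d$ linear queries with $\varepsilon$-differential privacy. We show that this principle needs exponentially many records, and we determine how badly it fails with fewer. For every database size $n\ge Cd/\varepsilon$, the worst-case ratio between the $\ell_2^2$ error of the best oblivious noise and that of the best mechanism is

$$\Theta\Big(\log^2\Big(2+\frac{d}{\log \varepsilon n}\Big)\Big).$$

Every mechanism that sees only the true answers suffers the same worst-case loss.

The separation comes from a new mechanism, running in near-linear time, that compares its noise with the individual records. With it we determine the optimal error up to constant factors, at every size $n\ge C/\varepsilon$, whenever the convex body of the queries is an ellipsoid or any other zonoid. We also characterize, for arbitrary queries, when the Gaussian mechanism on $n$ records is statistically close to a purely private one.

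**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Differential privacy, symmetrization, metric entropy

## 1. INTRODUCTION

A curator who publishes statistics about individuals must perturb them, and would like to perturb them as little as possible. For linear statistics the usual approach is to compute the true answers, add noise from a carefully chosen distribution, and perhaps post-process. The records play no further role once they have been summed. The symmetrization theorem of [BDKT12] justifies this design when the database may be arbitrarily large. This paper asks what happens when it has a given size.

A database is a histogram $x\in\mathbb Z_+^N$. The queries form a $d\times N$ matrix $F$, so each record contributes one column to the true answer $Fx$. Let $K$ be the convex hull of the columns and their negatives, and let $D_n=\{x\in\mathbb Z_+^N:|x|_1\le n\}$.

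**Definition 1.1** ([DMNS06]). *A mechanism $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) on $D\subseteq\mathbb R^N$ if $\Pr[M(x)\in A]\le e^{\varepsilon|x-x'|_1}\Pr[M(x')\in A]$ for all $x,x'\in D$ and all measurable $A$.*

**Error of the Mechanism.** The error of $M$ on $D$ is $\sup_{x\in D}\mathbb E|M(x)-Fx|^2$, where $|\cdot|$ is the Euclidean norm. We write $\mathrm{err}_n(F,\varepsilon)$ for the optimal error on $D_n$. We write $\mathrm{err}(F,\varepsilon)$ for the optimal error on $\mathbb R^N$. The latter is the quantity studied in [HT10, BDKT12], and oblivious noise attains it within a factor 4. Throughout, $0<\varepsilon\le1$ and

$$t=\varepsilon n .$$

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

**Our Results.** Call a mechanism *answer-based* if its output distribution depends on $x$ only through $Fx$. This includes the $K$-norm mechanism, its recursive versions, factorization mechanisms, and any post-processing of these.

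**Theorem 1.2.** *Let $n\ge Cd/\varepsilon$ and $\Lambda=\log(2+d/\log t)$.*

1. *Every $F$ with $d$ rows satisfies $\mathrm{err}_n(F,\varepsilon)\le \mathrm{err}(F,\varepsilon)\lesssim\Lambda^2\,\mathrm{err}_n(F,\varepsilon)$.*
2. *Some nonzero $F$ with $d$ rows satisfies $\mathrm{err}(F,\varepsilon)\gtrsim\Lambda^2\,\mathrm{err}_n(F,\varepsilon)$. For this $F$, every answer-based $\varepsilon$-DP mechanism on $D_n$ has error $\gtrsim\Lambda^2\,\mathrm{err}_n(F,\varepsilon)$.*

In particular, for $Cd\le t\le \exp(d^{0.99})$, the ratio $O(\log^2 d)$ of [BDKT12] is the best that answer-based mechanisms can achieve against the true optimum. To do better, a mechanism has to look at the records.

Our second result identifies the true optimum for a large class of queries. A symmetric convex body $Z\subset\mathbb R^d$ is *$R$-round* if each $k$-dimensional orthogonal projection of $Z$ lies in a centered ellipsoid of at most $R^k$ times its volume, for every $k$. All zonoids are 3-round. They include ellipsoids and all linear images of $\ell_p$ balls with $2\le p\le\infty$.

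Choose $y_1,\dots,y_d\in Z$ greedily, each as far as possible from the span of the earlier ones. Let $r_1\ge\dots\ge r_d$ be these distances, and put $r_i=0$ for $i>d$.

**Theorem 1.3.** *Suppose $K\subseteq Z\subseteq 2K$, where $Z$ is $R$-round, and let $t\ge C$. Let $U$ be the span of the $y_i$ with $i\le\frac14\log t$, and let $\Pi_U$ be the projection onto it. Up to factors depending only on $R$,*

$$\mathrm{err}_n(F,\varepsilon)\asymp\frac1{\varepsilon^2}\sum_{i\le t}i\,r_i^2+\mathrm{err}(\Pi_UF,\varepsilon).$$

*The second term is at most $O((\log\log t)^2)$ times the first. If $Z$ is an ellipsoid with semi-axes $a_1\ge a_2\ge\cdots$, then*

$$\varepsilon^2\,\mathrm{err}_n(F,\varepsilon)\asymp\sum_{i\le t}i\,a_i^2+\Big(\sum_{i\le\log t}a_i\Big)^2,\qquad\text{whereas}\qquad \varepsilon^2\,\mathrm{err}(F,\varepsilon)\asymp\Big(\sum_ia_i\Big)^2 .$$

The theorem covers, for example, any linear function of the attribute counts of a binary table. For an axis-parallel ellipsoid, our optimal mechanism takes $O(nd+n\log n)$ expected arithmetic operations. When $a_i=1/i$ and $d\le t\le\mathrm{poly}(d)$, its error is $\Theta(\log d)/\varepsilon^2$, compared with $\Theta(\log^2 d)/\varepsilon^2$ for the best oblivious noise.

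Our third result explains the phenomenon for arbitrary $F$. Let $G$ be a standard Gaussian vector. Let $e_k(K)$ be the least radius at which $e^k$ Euclidean balls suffice to cover $K$. For a set $T$ of columns put $w(T)=\mathbb E\max_{s\in T}|\langle G,s\rangle|$, and define

$$\psi_t(F)=\max_{1\le k\le t}\sqrt k\,e_k(K)+\max_{|T|\le t}w(T).$$

**Theorem 1.4.** *Let $t\ge C$.*

1. *If $\psi_t(F)\le c\varepsilon$, some $\varepsilon$-DP mechanism $M$ on $D_n$ is within total variation distance $1/100$ of $Fx+G$ for every $x$. Given any norm $\|\cdot\|$, it can also be chosen to satisfy $\mathbb E\|M(x)-Fx\|^2\lesssim(\mathbb E\|G\|)^2$.*
2. *If some $\varepsilon$-DP mechanism on $D_n$ is within distance $1/100$ of $Fx+G$ for every $x$, then $\psi_t(F)\lesssim\varepsilon$.*

As $t\to\infty$, $\psi_t$ becomes equivalent to the Gaussian width of $K$. For finite $t$, its second term is at most $\sqrt{2\log 2t}$ times the largest column length. This is the usual calibration for $(\varepsilon,1/t)$-differential privacy. The only further cost of pure privacy is Sudakov's *lower bound* on the width.

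### A Note about the Model

The authors of [BDKT12] asked whether their $\ell_1$ model and the traditional Hamming model can have different optimal errors. They also asked for relative guarantees under a bound on $|x|_1$. Theorem 1.2 answers the first question at every size $n\ge Cd/\varepsilon$. Theorem 1.3 answers the second, up to constants, for round bodies.

The difference between the models comes from the size bound rather than from integrality. Our lower bounds use only integer databases. The mechanism of Section 3 is private in the $\ell_1$ sense even for fractionally weighted records, and needs $|x|_1\le n$ only for accuracy and speed.

### Open Problems

We do not determine $\mathrm{err}_n$ up to constants for every $F$, and this seems to require non-Gaussian versions of our mechanism. The general mechanism in Theorem 1.4 is not efficient. The efficient one assumes exact real arithmetic, and its constants are large and unoptimized. We also do not know the analogue of Theorem 1.2 for other error norms.

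### Related Work

Hardt and Talwar [HT10] introduced $K$-norm noise and volume lower bounds. The ratio $O(\log^2d)$, the symmetrization theorem and the summation of lower bounds over orthogonal subspaces are from [BDKT12]. Lower bounds were transferred to integer databases for small $\varepsilon$ in [HT10], and for particular queries by De [De11].

Nikolov, Talwar and Zhang [NTZ13] approximated the optimum at each database size within a factor polylogarithmic in $d$ and $N$. Błasiok, Bun, Nikolov and Steinke [BBNS19] used chaining and covering numbers to get guarantees whose loss depends on the target accuracy. Optimal rates for worst-case workloads appear in [Nik23, Fit26, Zou26].

For approximate privacy, Edmonds, Nikolov and Ullman [ENU20] used symmetrization to characterize the error on sufficiently large databases. Nikolov and Tang [NT24] showed that Gaussian noise is nearly optimal among unbiased mechanisms. These works do not determine how large a database must be for symmetrization to hold under pure privacy.

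### Techniques

For Gaussian noise $z$, the privacy loss of a record $s$ is about $\langle z,s\rangle$. Oblivious noise must pay for the worst $s$ in the universe. However, the $n$ records actually present are almost orthogonal to a typical $z$. We add a term to the log-density that cancels the loss of any record correlated with $z$. The cancellation is stable in a block of dimension $2^j$ as long as there are at most about $2^j/\varepsilon$ such records. Beyond that point we flatten the density in that block. Blocks of geometrically growing dimension can then share one privacy budget without dividing it.

Both of our mechanisms are instances of the exponential mechanism [MT07]. Counting outliers against a growing threshold resembles inverse sensitivity [AD20] and the stable estimators of [BHS23]. Section 7 uses a Lipschitz extension of densities as in [BCSZ18], and compares databases through deletions as in [GKK+23]. Our separating example is essentially a classical Hilbert cube [Dud67]. A related contrast between Gaussian width and metric entropy occurs in universal coding [Mou23].

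## 2. PRELIMINARIES

Logarithms are natural. We write $\eta$ for the largest length of a column, and $\|W\|_2=(\mathbb E|W|^2)^{1/2}$. Inequalities between measures hold on every measurable set. A random vector $W$ is *$a$-private for* a set $T$ if $\mathrm{law}(W\pm s)\le e^a\,\mathrm{law}(W)$ for all $s\in T$.

Let $\mathrm{obl}(K,\varepsilon)$ be the infimum of $\mathbb E|W|^2$ over all $W$ such that $\mathrm{law}(W+y)\le e^{\varepsilon\|y\|_K}\mathrm{law}(W)$ for every $y\in\mathrm{span}\,K$. It is monotone in $K$, and $\mathrm{obl}(\lambda K,\varepsilon)=(\lambda/\varepsilon)^2\,\mathrm{obl}(K,1)$. Theorem 4.3 of [BDKT12] gives

$$\mathrm{err}(F,\varepsilon)\le\mathrm{obl}(K,\varepsilon)\le4\,\mathrm{err}(F,\varepsilon).\tag{1}$$

If $\mathbb R^d$ is the orthogonal sum of $V_1,\dots,V_q$, then splitting the budget equally gives

$$\mathrm{obl}(K,\varepsilon)\le q^2\sum_i\mathrm{obl}(\Pi_{V_i}K,\varepsilon).\tag{2}$$

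### 2.1 Convex Geometry

For a subspace $V$ of dimension $k$, put $\mathrm{vol}(V)=k^3\,\mathrm{Vol}_k(\Pi_VK)^{2/k}$.

**Fact 2.1** ([BDKT12, Lemmas 3.1 and 3.3]). *If $K$ spans $\mathbb R^d$, some subspace $V$ of dimension $k=\lceil d/2\rceil$ satisfies $\mathrm{obl}(\Pi_VK,\varepsilon)\lesssim\mathrm{vol}(V)/\varepsilon^2$.*

This now has a short proof. Take $V$ on which the covariance of the uniform measure on $K$ is a scalar $\lambda$. The projected $K$-norm noise has error $(d+1)(d+2)k\lambda/\varepsilon^2$. By the slicing theorem [KL25], the marginal on $V$ has density at most $(C/\sqrt\lambda)^k$. Hence $\lambda\lesssim\mathrm{Vol}_k(\Pi_VK)^{2/k}$.

**Fact 2.2** (Gram–Schmidt walk [BDGL18]). *Given vectors $v_i$ of length at most 1 and reals $u_i$, there is a random rounding $\hat u_i\in\{\lfloor u_i\rfloor,\lceil u_i\rceil\}$ such that $Y=\sum_i(\hat u_i-u_i)v_i$ satisfies $\mathbb E\,YY^\top\preceq CI$.*

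**Fact 2.3** ([McM91, Vit96]). *Let $g$ be the standard Gaussian density and $Y$ a finite set. Then $\int\max_{y\in Y}g(z+y)\,dz\le\exp(\mathbb E\max_{y\in Y}\langle G,y\rangle)$.*

Every $k$-dimensional zonoid has a linear image that lies in the ball of radius $\sqrt k$ and has volume at least $2^k$ [Lew78, Bal91]. Projections of zonoids are zonoids, so zonoids are 3-round.

## 3. THE RECORD-DEPENDENT MECHANISM

Records of length at most $\rho$ in dimension $k$ can be summed privately with error $O(k^2\rho^2/\varepsilon^2)$. The next theorem achieves this in many blocks at once, without the factor $q^2$ in (2).

**Theorem 3.1.** *Let $t\ge1$, and let $m\ge\max(1,\frac18\log t)$ be a power of two. Suppose that $\mathbb R^d$ is the orthogonal sum of subspaces $E_j$, indexed by integers $j$ with $2^j\ge m$. Suppose that $\dim E_j\le2^j$, and that $|\Pi_{E_j}s|\le\rho_j$ for all columns $s$. Then*

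$$\mathrm{err}_n(F,\varepsilon)\lesssim\varepsilon^{-2}\sum_j4^j\rho_j^2 .$$

*Given the records in coordinates adapted to the $E_j$, the mechanism uses $O(nd+n\log n)$ real arithmetic operations and Gaussian or uniform samples, in expectation.*

Write $z^j=\Pi_{E_j}z$, and assume all $\rho_j>0$. Replace each record $s$ by the vector $u$ with $u^j=2^{-j/2}s^j/\rho_j$, so that $|u^j|\le2^{-j/2}$. Let $\mu$ be the measure that gives each record mass $\delta=\varepsilon/1000$. Its total mass is at most $t$.

We will release $\omega=\int u\,d\mu+z$ and then multiply block $j$ by $2^{j/2}\rho_j/\delta$. It therefore suffices to achieve privacy with $\mathbb E|z^j|^2\lesssim2^j$.

**The level.** Put $\tau_j=6(m/2^j)^{1/4}$, so that $\sum_j\tau_j<38$. For $k\ge0$, a record $u$ is a *$k$-outlier* for $z$ if $|\langle z^j,u^j\rangle|>\tau_j+k2^{-j}$ for some $j$. Call $k$ *admissible* for $(z,\mu)$ if

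$$\mu(k\text{-outliers})\le k\qquad\text{and}\qquad|z^j|\le6\cdot2^{j/2}+k2^{-j/2}\ \text{ for all }j.$$

The admissible values form a closed half-line $[\kappa,\infty)$. We call $\kappa=\kappa(z,\mu)$ the *level*.

**The potential.** Let $P_k$ multiply block $j$ by $p_j(k)=\min(1,4^j/k^2)$. Summing two geometric series gives

$$\sum_jp_j(k)2^{-j}\le\frac4{\max(k,m)}.\tag{3}$$

Let $\varphi(v)=\mathrm{sign}(v)(|v|-50)_+$, and define

$$\Phi_k(z,\mu)=\tfrac12\langle P_kz,z\rangle+\int\varphi(\langle P_kz,u\rangle)\,d\mu(u),\qquad H(z,\mu)=\Phi_\kappa(z,\mu)+4\kappa .$$

```
procedure recordNoise(x)
begin
1  Rescale the records of x and form the measure μ.
2  Sample z with density proportional to exp(−H(z, μ)).
3  Return ω = ∫u dμ + z, with block j multiplied by 2^{j/2} ρ_j / δ.
end
```

### 3.1 Privacy Analysis

If $u$ is not a $k$-outlier, then (3) gives $|\langle P_kz,u\rangle|\le38+4<50$. So when $k$ is admissible, only records of total mass at most $k$ contribute to the integral in $\Phi_k$ or to its derivatives. The functions below are locally Lipschitz, and derivatives are taken almost everywhere.

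**Lemma 3.2.** *For $k\ge\kappa$ we have $|\partial\Phi_k/\partial k|\le126$.*

**Proof:** Only blocks with $2^j<k$ matter. For them, $|p_j'(k)|=2\cdot4^j/k^3$ and $|z^j|\le7k2^{-j/2}$. The quadratic term contributes at most $\sum_{2^j<k}49\cdot2^j/k\le98$. Every record satisfies $|\langle P_k'z,u\rangle|\le\sum_{2^j<k}14\cdot2^j/k^2\le28/k$. Since $\varphi$ is 1-Lipschitz, the integral contributes at most 28. ∎

**Lemma 3.3.** *For fixed $\omega$, adding a record changes $H(\omega-\int u\,d\mu,\ \mu)$ by at most $436\delta$.*

**Proof:** Add the record $v$ gradually. For $0\le r\le\delta$, let $\mu_r$ be $\mu$ with extra mass $r$ at $v$, and let $z_r=z-rv$.

Changing $r$ by $h$ changes $|z_r^j|$ by at most $|h|2^{-j/2}$. It changes each $\langle z_r^j,u^j\rangle$ by at most $|h|2^{-j}$, and the mass of any set by at most $|h|$. So if $k$ is admissible at $r$, then $k+|h|$ is admissible at $r+h$. Hence the initial and final levels satisfy $|\kappa-\kappa'|\le\delta$, and $k=\kappa+\delta$ is admissible along the whole path.

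For this fixed $k$,

$$\frac{d}{dr}\Phi_k(z_r,\mu_r)=-\langle P_kz_r,v\rangle+\varphi(\langle P_kz_r,v\rangle)-\int\varphi'(\langle P_kz_r,u\rangle)\langle P_kv,u\rangle\,d\mu_r(u).$$

The first two terms sum to at most 50 in absolute value. By (3), the last is at most $k\cdot4/k=4$.

Now move the index from $\kappa$ to $k$, add the record, and move the index to $\kappa'$. By Lemma 3.2, $\Phi$ changes by at most $126\delta+54\delta+252\delta$. The term $4\kappa$ changes by at most $4\delta$. ∎

Thus the unnormalized density of $\omega$ changes by a factor at most $e^{436\delta}$. So does its integral, which is finite by Lemma 3.4 below. The mechanism is therefore $\varepsilon$-DP.

### 3.2 Error Analysis

Put $f(z)=(2\pi)^{-d/2}e^{-H(z,\mu)}$. For an integer $\ell\ge1$, let $\lambda=\max(\ell,m)$, let $g_\ell$ be the density of $N(0,P_\ell^{-1})$, and define

$$q_\ell(z)=g_\ell(z)+\frac1t\int\big[g_\ell(z-\lambda u)+g_\ell(z+\lambda u)\big]\,d\mu(u).$$

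This is a mixture of at most $2n+1$ Gaussians, with total mass at most 3.

**Lemma 3.4.** *If $\max(1,\lceil\kappa(z,\mu)\rceil)=\ell$, then $f(z)\le e^{130-\ell}q_\ell(z)$.*

**Proof:** Lemma 3.2 gives $H\ge\Phi_\ell+4\ell-130$. Write $v_u=\langle P_\ell z,u\rangle$. The set where $\varphi(v_u)\ne0$ has mass at most $\ell$, so Jensen's inequality gives

$$\exp\int|\varphi(v_u)|\,d\mu\le1+\frac1\ell\int\big(e^{\ell|\varphi(v_u)|}-1\big)d\mu\le1+e^{-50\lambda}\int\big(e^{\lambda v_u}+e^{-\lambda v_u}\big)d\mu .$$

By (3), $\langle P_\ell u,u\rangle\le4/\lambda$. Completing the square then gives $g_\ell(z)e^{\pm\lambda v_u}\le e^{2\lambda}g_\ell(z\mp\lambda u)$. Also $e^{-48\lambda}\le1/t$. Finally,

$$\log\det P_\ell^{-1/2}\le\sum_{2^j<\ell}2^j\log(\ell/2^j)\le3\ell .$$

Multiplying these bounds proves the lemma. ∎

**Lemma 3.5.** *We have $\int f\ge c$.*

**Proof:** Let $z$ be standard Gaussian. By concentration, the probability that $|z^j|>6\cdot2^{j/2}$ for some $j$ is at most $\sum_je^{-25\cdot2^j/2}<0.01$. Since $t\le e^{8m}$, the expected mass of the 0-outliers is at most $2t\sum_je^{-18\sqrt{m2^j}}<0.01$. So $\kappa\le1$ with probability at least 0.98.

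Since $|\varphi(v)|\le e^{m(|v|-50)}$, we also have $\mathbb E\int|\varphi(\langle z,u\rangle)|\,d\mu\le2te^{-48m}\le2$. As $P_1=I$, Markov's inequality and Lemma 3.2 show that $H\le|z|^2/2+150$ with probability at least 0.8. ∎

**Proof of Theorem 3.1:** Under each Gaussian in $q_\ell$,

$$\mathbb E|z^j|^2\le2^j/p_j(\ell)+\lambda^22^{-j}\le2\ell^22^j.$$

Lemmas 3.4 and 3.5 therefore give $\mathbb E|z^j|^2\lesssim2^j\sum_\ell\ell^2e^{-\ell}\lesssim2^j$ for the mechanism.

To sample, draw $(\ell,z)$ with density proportional to $e^{-\ell}q_\ell(z)$. Reject unless $\max(1,\lceil\kappa\rceil)=\ell$. Otherwise accept with probability $f(z)/(e^{130-\ell}q_\ell(z))$. The accepted $z$ has exactly the required law, and Lemma 3.5 shows that each trial succeeds with constant probability.

To find $\kappa$, compute for each record the least $k$ at which it is not an outlier, and sort these values. The rest of a trial takes $O(nd)$ operations. ∎

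## 4. LOWER BOUNDS ON NOISE

We first show that the volume lower bound of [BDKT12] already holds for small integer databases.

**Theorem 4.1.** *If $V_1,\dots,V_q$ are mutually orthogonal and $\sum_i\dim V_i\le t/2$, then $\mathrm{err}_n(F,\varepsilon)\gtrsim\varepsilon^{-2}\sum_i\mathrm{vol}(V_i)$.*

**Proof:** First consider one subspace $V$ of dimension $k$, and replace $F$ by $\Pi_VF$. Put $h=\lfloor k/\varepsilon\rfloor$ and $n'=h+k\le2k/\varepsilon$. Let $M$ be $\varepsilon$-DP with error $\alpha^2$ on $D_{n'}$.

*Packing.* For $x\in D_{n'}$, the ball of radius $2\alpha$ about $Fx$ has probability at least $3/4$ under $M(x)$. It therefore has probability at least $\frac34e^{-2k}$ under $M(0)$. Taking a maximal disjoint family of such balls shows that $e^{3k}$ balls of radius $4\alpha$ cover $FD_{n'}$.

*Rounding.* Each $y\in hK$ equals $Fu$ for some $u$ with $|u|_1\le h$ and support $I$ of size at most $k$. Let $x$ be uniform on $\{0,1\}^I$, and put $\Gamma=\mathbb E\,\mathrm{Cov}(Fx\mid M(x))$. Then $\mathrm{tr}\,\Gamma\le\alpha^2$.

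Given $M(x)$ and all other bits, the odds of $x_i$ lie in $[1/e,e]$, so its conditional variance exceeds $1/6$. Further conditioning can only decrease expected covariance. Hence $\Gamma\succeq\frac16s_is_i^\top$ for each column $s_i$ with $i\in I$.

Apply Fact 2.2 to the vectors $(6\Gamma)^{-1/2}s_i$, working in the range of $\Gamma$. It gives an integer vector $\hat u$ with $|\hat u|_1\le n'$ and $|F\hat u-y|^2\lesssim\mathrm{tr}\,\Gamma\le\alpha^2$.

Since $F\hat u\in FD_{n'}-FD_{n'}$, the body $hK$ is covered by $e^{6k}$ balls of radius $C\alpha$. Comparing volumes gives $\alpha\gtrsim h\sqrt k\,\mathrm{Vol}_k(K)^{1/k}$. That is, $\alpha^2\gtrsim\mathrm{vol}(V)/\varepsilon^2$.

*Summing.* Return to the original $F$. By the minimax theorem, each $V_i$ has a prior $\pi_i$, on databases of size at most $2\dim V_i/\varepsilon$, under which every $\varepsilon$-DP mechanism for $\Pi_{V_i}F$ has average error $\gtrsim\mathrm{vol}(V_i)/\varepsilon^2$.

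Draw independent $x^{(i)}\sim\pi_i$, and run an $\varepsilon$-DP mechanism $M$ on their sum $x\in D_n$. Given the other summands, $\Pi_{V_i}\big(M(x)-F(x-x^{(i)})\big)$ is an $\varepsilon$-DP mechanism applied to $x^{(i)}$. So the expected squared error in $V_i$ is $\gtrsim\mathrm{vol}(V_i)/\varepsilon^2$. These errors add by orthogonality. ∎

### 4.1 Making the mechanism oblivious in low dimension

Symmetrization survives on finite databases in about $\log t$ dimensions.

**Theorem 4.2.** *If $t\ge C$ and $\dim U\le\frac14\log t$, then $\mathrm{obl}(\Pi_UK,\varepsilon)\lesssim\mathrm{err}_n(F,\varepsilon)$.*

We need three lemmas. The first is the argument of [BDKT12], carried out on a lattice.

**Lemma 4.3.** *Let $B$ be a $d\times p$ matrix and let $S\subset\mathbb Z^p$ be symmetric. Let $(M_y)_{y\in\mathbb Z^p}$ be random vectors, and let $\xi\in\mathbb Z^p$ be independent of them. Suppose that for all $y$ and all $v\in S$,*

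$$\mathrm{law}(M_{y+v})\le e^\varepsilon\,\mathrm{law}(M_y),\qquad\Pr[\xi=y+v]\le e^\gamma\Pr[\xi=y].$$

*Then $W=M_\xi-B\xi$ is $(\varepsilon+\gamma)$-private for $BS$.*

**Proof:** Reindexing gives $\Pr[W\in A+Bv]=\sum_y\Pr[\xi=y-v]\Pr[M_{y-v}\in A+By]$. This is at most $e^{\varepsilon+\gamma}\Pr[W\in A]$. ∎

**Lemma 4.4.** *Let $t\ge C$, let $M$ be $\varepsilon$-DP on $D_n$, and let $T$ be a set of at most $\sqrt t$ columns. There is a random pair $(x,\Delta)$, independent of the coins of $M$ and with $x\in D_n$, such that $W=M(x)-Fx+\Delta$ is $\frac54\varepsilon$-private for $T$. Moreover, $\Pr[\Delta\ne0]\le1/100$ and $\|\Delta\|_2\le\eta/\varepsilon$.*

**Proof:** Put $b=\lfloor n/(2|T|)\rfloor$. Draw $\xi\in\mathbb Z^T$ with probability proportional to $e^{-\varepsilon|\xi|_1/4}$. Obtain $\bar\xi$ by clipping each coordinate to $[-b,b]$. Take $x=b\mathbf 1+\bar\xi$ and $\Delta=F(\bar\xi-\xi)$.

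Clipping does not increase $\ell_1$ distances, so Lemma 4.3 gives the privacy claim. The geometric tails give $\Pr[\Delta\neq0]\le2|T|e^{-\varepsilon b/4}$ and $\|\Delta\|_2\lesssim|T|e^{-\varepsilon b/8}\eta/\varepsilon$. Since $\varepsilon b\ge\sqrt t/2-1$, both are small enough for $t\ge C$. ∎

The third lemma passes from whole shifts to fractional ones.

**Lemma 4.5.** *If $W$ is $a$-private for a finite set $T$, where $0<a\le2$, then $\mathrm{obl}(\mathrm{conv}(\pm T),a)\lesssim\mathbb E|W|^2$.*

**Proof:** *One amplification step.* Take independent copies $W_0,\dots,W_q$ and an integer $k\ge2$. We claim that $W'=kW_0+W_1+\dots+W_q$ is $a'$-private for $T$, where

$$e^{a'}-1=\frac{e^a-1}{l}+(1+e^a)\theta^q,\qquad l=\sum_{i=0}^{k-1}e^{-ia},\qquad\theta=\tanh\frac{(k-1)a}2 .\tag{4}$$

Fix $s\in\pm T$ and let $\tau$ be translation by $s$. Let $\nu$ and $\nu_k$ be the laws of $W$ and $kW$. Then $|(1-\tau^k)\nu_k|\le(e^a-1)\nu_k$.

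The operator $Q=1+\tau+\dots+\tau^{k-1}$ satisfies $l\nu\le Q\nu\le e^{(k-1)a}l\nu$. So with $b=(1-\theta)/l$, the signed measure $\rho=\nu-bQ\nu$ satisfies $|\rho|\le\theta\nu$. Telescoping gives

$$\nu^{*q}=\rho^{*q}+Q\sigma,\qquad\sigma=b\sum_{i=0}^{q-1}\rho^{*i}*\nu^{*(q-i)},\qquad|\sigma|\le\nu^{*q}/l .$$

Hence

$$(1-\tau)(\nu_k*\nu^{*q})=\big((1-\tau^k)\nu_k\big)*\sigma+\nu_k*(1-\tau)\rho^{*q}.$$

The right side is at most $(e^{a'}-1)\,\nu_k*\nu^{*q}$ in absolute value, which proves the claim. Also $\|W'\|_2\le(k+q)\|W\|_2$.

*Iteration.* Fix a small absolute constant $a_*$. While the parameter exceeds $a_*$, use $k=2$ and a large constant $q$. Since $l\ge1+e^{-2}$, equation (4) gives $e^{a'}-1\le0.9(e^a-1)$. So this phase takes $O(1)$ steps.

Afterwards use $k=\lceil a^{-1/2}\rceil$ and $q=4$. Now (4) gives $a'\le(1+C\sqrt a)a/k\le a/2$, and therefore $a'\|W'\|_2\le(1+C\sqrt a)\,a\|W\|_2$. The product of these factors converges. We obtain $a_i$-private vectors $W^{(i)}$ with $a_i\to0$ and $a_i\|W^{(i)}\|_2\lesssim a\|W\|_2$.

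*Interpolation.* Add $\sum_{s\in T}\zeta_ss$ to $W^{(i)}$, where the $\zeta_s$ are independent with density $(1-|v|)_+$. Fix $s$ and a measurable set $A$. Put $\phi(v)=\Pr[W^{(i)}+vs\in A]$ and $\chi(r)=\mathbb E\phi(r+\zeta_s)$. Then

$$\chi(r)=\int_0^1\big[(1-v)\phi(r+v)+v\phi(r+v-1)\big]dv,\qquad\chi'(r)=\int_0^1\big[\phi(r+v)-\phi(r+v-1)\big]dv .$$

The two values of $\phi$ are within a factor $e^{a_i}$ of each other, so $|\chi'|\le(e^{a_i}-1)\chi$. Adding the other independent summands preserves this bound. Rescaling gives

$$\mathrm{obl}(\mathrm{conv}(\pm T),a)^{1/2}\le\frac{e^{a_i}-1}a\Big(\|W^{(i)}\|_2+\sum_{s\in T}|s|\Big).$$

Let $i\to\infty$. ∎

**Proof of Theorem 4.2:** Replace $F$ by $\Pi_UF$, and let $M$ be $\varepsilon$-DP with error $\alpha^2$ on $D_n$. Compare the empty database with $\lceil1/\varepsilon\rceil$ copies of one record. Their output laws are within a factor $e^2$, so $\eta/\varepsilon\le(1+e)\alpha$.

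Let $T$ be a maximal set of columns at pairwise $\|\cdot\|_K$-distance greater than $1/2$. By a volume comparison, $|T|\le5^{\dim U}\le\sqrt t$. Also $K\subseteq\mathrm{conv}(\pm T)+K/2$, so $K\subseteq2\,\mathrm{conv}(\pm T)$.

Lemma 4.4 gives a vector that is $\frac54\varepsilon$-private for $T$ and has $\|W\|_2\lesssim\alpha$. Apply Lemma 4.5. ∎

## 5. THE PRICE OF OBLIVIOUS NOISE

### 5.1 The upper bound

**Proof of Theorem 1.2(1):** The first inequality follows by restricting the domain. For the second, work in the span of $K$. Apply Fact 2.1 to get $V_1$, project $K$ onto $V_1^\perp$, and repeat. Stop when the remaining subspace $U$ has dimension at most $\frac14\log t$.

Each step at least halves the dimension, so there are $O(\Lambda)$ subspaces. By (2),

$$\mathrm{obl}(K,\varepsilon)\lesssim\Lambda^2\Big(\varepsilon^{-2}\sum_i\mathrm{vol}(V_i)+\mathrm{obl}(\Pi_UK,\varepsilon)\Big).$$

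Theorems 4.1 and 4.2 bound both terms in parentheses by $C\,\mathrm{err}_n(F,\varepsilon)$. Now use (1). ∎

### 5.2 A matching example

**Lemma 5.1.** *For a box $Z=\prod_i[-a_i,a_i]$, we have $\mathrm{obl}(Z,\varepsilon)\gtrsim(\sum_ia_i^{2/3})^3/\varepsilon^2$. For an ellipsoid $Z$ with semi-axes $a_i$, we have $\mathrm{obl}(Z,\varepsilon)\asymp(\sum_ia_i)^2/\varepsilon^2$.*

**Proof:** After adding an arbitrarily small Gaussian, we may assume that the noise $W$ has a smooth density $p$. Privacy gives $|\langle\nabla p,y\rangle|\le\varepsilon p$ for all $y\in Z$.

For the box this says $\sum_ia_i|\partial_ip|\le\varepsilon p$. Put $\sigma_i^2=\mathbb EW_i^2$. By Chebyshev's inequality, the $i$-th marginal density has supremum at least $3/(16\sigma_i)$. Hence $\int|\partial_ip|\ge3/(8\sigma_i)$, and $\sum_ia_i/\sigma_i\le3\varepsilon$. Hölder's inequality gives $\sum_ia_i^{2/3}\le(3\varepsilon)^{2/3}(\sum_i\sigma_i^2)^{1/3}$.

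For the ellipsoid, integration by parts gives $\sum_ia_i=-\int\sum_ia_iz_i\,\partial_ip\le\varepsilon\,\mathbb E|W|$. Independent Laplace noise with scales $\varepsilon^{-1}(a_i\sum_ka_k)^{1/2}$ is private by Cauchy–Schwarz, and it matches this bound up to a constant. ∎

**Proof of Theorem 1.2(2):** Let $m$ be the least power of two that is at least $\log t$. Index the coordinates by $m\le i<m+d$, and put $a_i=i^{-3/2}$ and $B=\mathrm{diag}(a_i)$. The columns of $F$ are all vectors $Bv$ with $v\in\{-1,0,1\}^d$. The claims are trivial when $\Lambda$ is bounded, so assume that it exceeds a large constant.

Let $E_j$ be spanned by the coordinates in $[2^j,2^{j+1})$. There are $O(\Lambda)$ nonzero blocks, and we may take $\rho_j=2^{-j}$. Theorem 3.1 gives

$$\mathrm{err}_n(F,\varepsilon)\lesssim\Lambda/\varepsilon^2 .$$

On the other hand, $\sum_ia_i^{2/3}\ge\log(1+d/m)\gtrsim\Lambda$. Lemma 5.1 and (1) give $\mathrm{err}(F,\varepsilon)\gtrsim\Lambda^3/\varepsilon^2$.

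Now let $M(x)=M'(Fx)$ be answer-based and $\varepsilon$-DP, with error $\alpha^2$ on $D_n$. For $y\in\mathbb Z^d$, let $\bar y$ be $y$ clipped to $[-(n-1),n-1]^d$. The answer $B\bar y$ is realized by $n-1$ records, and one more record can shift $\bar y$ by any vector in $S=\{-1,0,1\}^d$. So $M_y=M'(B\bar y)$ satisfies the hypothesis of Lemma 4.3.

Draw $\xi\in\mathbb Z^d$ with probability proportional to $e^{-\varepsilon\|\xi\|_\infty}$. Then $W=M_\xi-B\xi$ is $2\varepsilon$-private for the columns.

Halving a lattice point and rounding toward zero is at most $3^d$-to-one. Hence $\mathbb Ee^{\varepsilon\|\xi\|_\infty/2}\le3^d$. Since $t\ge Cd$ and $\sum_ia_i^2\le2$, it follows that $\|B(\xi-\bar\xi)\|_2\lesssim1/\varepsilon$. Lemmas 4.5 and 5.1 now give

$$\alpha+C/\varepsilon\ge\|W\|_2\gtrsim\Lambda^{3/2}/\varepsilon .$$

Therefore $\alpha^2\gtrsim\Lambda^3/\varepsilon^2$. ∎

## 6. THE OPTIMAL ERROR FOR ROUND BODIES

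**Proof of Theorem 1.3:** Let $b_1,\dots,b_d$ be the Gram–Schmidt basis of the $y_i$. By the greedy choice, the projection of $Z$ onto $\mathrm{span}(b_i,\dots,b_d)$ has radius $r_i$. Since the $r_i$ are non-increasing,

$$\Sigma:=\sum_{i\le t}i\,r_i^2\asymp\sum_{2^j\le t}4^jr_{2^j}^2\asymp\sum_{2^j\le t/2}4^jr_{2^j}^2 .$$

*Upper bound.* Treat the coordinates in three groups.

- On $U$, use near-optimal oblivious noise with budget $\varepsilon/2$. By (1), the error is $O(\mathrm{err}(\Pi_UF,\varepsilon))$.
- On the coordinates $\frac14\log t<i\le t$, use Theorem 3.1 with budget $\varepsilon/2$. Block $j$ consists of those with $2^j\le i<2^{j+1}$, and $\rho_j=r_{2^j}$. Every nonempty block has $2^j\ge\frac18\log t$. The error is $O(\Sigma/\varepsilon^2)$.
- On the coordinates $i>t$, output zero. The error is at most $n^2r_{\lfloor t\rfloor+1}^2\lesssim\Sigma/\varepsilon^2$.

*Lower bound.* Theorem 4.2 and (1) give $\mathrm{err}_n(F,\varepsilon)\gtrsim\mathrm{err}(\Pi_UF,\varepsilon)$.

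For $1\le 2^j\le\min(d,t/2)$, let $V_j=\mathrm{span}\{b_i:2^{j-1}<i\le2^j\}$ and $k=\dim V_j$. The projections of the corresponding $y_i$ form a triangular matrix with determinant at least $r_{2^j}^k$. By Hadamard's inequality, any centered ellipsoid containing them has at least the volume of a ball of radius $r_{2^j}$.

Roundness then gives $\mathrm{Vol}_k(\Pi_{V_j}K)^{1/k}\gtrsim r_{2^j}/(R\sqrt k)$. So $\mathrm{vol}(V_j)\gtrsim4^jr_{2^j}^2/R^2$. Theorem 4.1 yields $\mathrm{err}_n(F,\varepsilon)\gtrsim\Sigma/(R\varepsilon)^2$.

*The remaining claims.* Split $U$ into its $O(\log\log t)$ dyadic blocks. On block $j$, noise with density proportional to $e^{-\varepsilon|z|/r_{2^j}}$ is private and has error $O(4^jr_{2^j}^2/\varepsilon^2)$. By (2), $\mathrm{err}(\Pi_UF,\varepsilon)\lesssim(\log\log t)^2\,\Sigma/\varepsilon^2$.

For an ellipsoid, the $y_i$ are principal semi-axes and $r_i=a_i$. Lemma 5.1 and (1) evaluate both $\mathrm{err}(\Pi_UF,\varepsilon)$ and $\mathrm{err}(F,\varepsilon)$. By monotonicity, replacing $\frac14\log t$ by $\log t$ changes only the constant. The noise on $U$ can be independent Laplace noise, so the running time is that of Theorem 3.1. ∎

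## 7. WHEN GAUSSIAN NOISE IS NEARLY PURE

### 7.1 Sufficiency

Suppose that $\psi_t(F)\le\beta\varepsilon$, where $\beta$ is a small constant. Taking $|T|=1$ shows that $\eta\le2\beta\varepsilon$. For $1\le\ell\le\lceil t\rceil$, put $k=\lfloor\ell/\varepsilon\rfloor$. Let $Y_\ell(x)\subseteq kK$ be the set of sums of at most $k$ of the records of $x$.

**Width.** We claim that

$$\mathbb E\max_{y\in Y_\ell(x)}\langle G,y\rangle\lesssim\beta\ell .\tag{5}$$

Pad $x$ to $n$ records with zero vectors, and sample $\lfloor t\rfloor$ of them uniformly and independently. Fix $G$, and suppose that $j(v)$ records have $|\langle G,s\rangle|>v$. The sample contains one of these with probability at least $1-e^{-\varepsilon j(v)/2}\gtrsim\min(1,j(v)/k)$.

Integrate over $v\ge0$. The average of the $k$ largest values $|\langle G,s\rangle|$ is then at most a constant times the expected maximum over the sample. Averaging over $G$ bounds this maximum by $\beta\varepsilon$, which proves (5).

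**Nets.** The body $kK$ has a net $\mathcal N_\ell$ of radius $2\sqrt{\beta\ell}$ and size at most $e^{\beta\ell}$. If $\beta\ell<1$, take $\{0\}$. Otherwise use the bound on $e_{\lfloor\beta\ell\rfloor}(K)$. Let $\pi_\ell$ be a nearest-point map to this net, and put $R_\ell(x)=\{y-\pi_\ell(y):y\in Y_\ell(x)\}$.

For each net point $p$ that is used, fix $y_p\in Y_\ell(x)$ with $\pi_\ell(y_p)=p$. Write $y-p=y-y_p+(y_p-p)$. The first two terms are controlled by (5). The last takes at most $e^{\beta\ell}$ values, each of length at most $2\sqrt{\beta\ell}$. Hence $\mathbb E\max_{v\in R_\ell(x)}\langle G,v\rangle\lesssim\beta\ell$.

**The mechanism.** Call $z$ *good for $x$* if $\|z\|\le1000\,\mathbb E\|G\|$ and $\langle z,v\rangle\le\beta^{1/3}\ell$ for all $\ell$ and all $v\in R_\ell(x)$. By Markov's inequality and Gaussian concentration, $G$ fails to be good with probability at most

$$0.001+\sum_\ell e^{-c\ell/\beta^{1/3}}\le0.002 .$$

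Define

$$f_x(\omega)=g(\omega-Fx)\,\mathbf 1[\omega-Fx\text{ is good for }x],\qquad f_x^*=\max_{x'\in D_n}e^{-\varepsilon|x-x'|_1/2}f_{x'} .$$

Let $M(x)$ have density proportional to $f_x^*$. By the triangle inequality, $M$ is $\varepsilon$-DP.

**The normalization.** Suppose that $|x-x'|_1\le\ell/\varepsilon$. Passing through the common part of the two databases gives $Fx'=Fx-y+y'$, with $y\in Y_\ell(x)$ and $y'\in Y_\ell(x')$. For $\ell=\lceil t\rceil$, such a representation exists for every $x'\in D_n$.

If $z=\omega-Fx'$ is good for $x'$, then $v=y'-\pi_\ell(y')$ satisfies $g(z)\le e^{3\beta^{1/3}\ell}g(z+v)$. Therefore

$$f_{x'}(\omega)\le e^{3\beta^{1/3}\ell}\sum_{p\in\mathcal N_\ell}\max_{y\in Y_\ell(x)}g(\omega-Fx+y-p).$$

The right side no longer involves $x'$. Put $h_\ell=\max\{f_{x'}:|x-x'|_1\le\ell/\varepsilon\}$. Fact 2.3 and (5) give $\int h_\ell\le e^{C\beta^{1/3}\ell}$ for every $\ell\ge1$. Also

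$$f_x\le f_x^*\le\sum_{\ell\ge1}\big(e^{-(\ell-1)/2}-e^{-\ell/2}\big)h_\ell .$$

For small $\beta$ this gives $\int f_x^*\le1.002$, while $\int f_x\ge0.998$. So the laws of $M(x)$ and $Fx+G$ share mass at least $0.998/1.002>0.99$.

Finally, Jensen's inequality gives $\|s\|\lesssim|s|\,\mathbb E\|G\|$ for every vector $s$. Since $\eta\lesssim\varepsilon$, we have $\|\omega-Fx\|\lesssim\ell\,\mathbb E\|G\|$ wherever $h_\ell>0$. Summing over $\ell$ gives the error bound and proves Theorem 1.4(1). ∎

### 7.2 Necessity

Let $M$ be as in Theorem 1.4(2).

**Small sets of columns.** Let $|T|\le\sqrt t$. Lemma 4.4 gives a vector $W$ that is $\frac54\varepsilon$-private for $T$ and within total variation distance 0.02 of $G$.

Let $s(z)\in\pm T$ maximize $\langle z,s\rangle$, with ties broken in a fixed order. Let $v$ be the median of $\langle G,s(G)\rangle$, and put $A=\{z:\langle z,s(z)\rangle\ge v\}$ and $k=\lceil1/\varepsilon\rceil$.

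The map $z\mapsto z+ks(z)$ is a piecewise translation. It is injective because $\langle s(z)-s(z'),z-z'\rangle\ge0$. The image $A'$ of $A$ therefore satisfies

$$\Pr[W\in A']\ge e^{-5/2}\cdot0.48>0.039,\qquad\Pr[G\in A']\le e^{-kv}.$$

Hence $e^{-kv}\ge0.019$, and so $v\le4\varepsilon$. The mean of a seminorm of $G$ is at most a constant times its median. Thus $w(T)\lesssim\varepsilon$, and in particular $\eta\lesssim\varepsilon$.

**Entropy.** Let $1\le j\le t$ be an integer and put $k=\lfloor j/\varepsilon\rfloor$. Suppose that $\lceil2e^j\rceil$ points of $FD_k$ were pairwise at least $8\sqrt j$ apart. Under Gaussian noise, nearest-point decoding would fail with probability at most $3e^{j-8j}<0.01$. Each decoding cell would then have probability at least $0.98e^{-j}$ under $M(0)$, which is impossible. So $2e^j$ balls of radius $8\sqrt j$ cover $FD_k$.

Each point of $kK$ is the mean of a sum of $k$ independent signed columns. It therefore lies within $\eta\sqrt k\lesssim\sqrt j$ of $FD_k-FD_k$. It follows that $e_{4j}(K)\lesssim\sqrt j/k\lesssim\varepsilon/\sqrt j$. Together with $e_1(K)\le\eta$ and monotonicity, this bounds the first term of $\psi_t$.

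**Larger sets of columns.** Let $|T|\le t$ and $j=\lfloor\frac12\log t\rfloor$. Some $T'\subseteq T$ with $|T'|\le\sqrt t$ approximates every point of $T$ within $2e_j(K)$. Hence

$$w(T)\le w(T')+2e_j(K)\sqrt{2\log2t}\lesssim\varepsilon .$$

This proves Theorem 1.4(2). ∎
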